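# The price of fixing storage modes in robust power system operation is a circular flow number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronqvist, Li and Rolfes approximate adjustable robust problems by choosing the binary adjustments before the uncertainty is revealed. In their power system model, these are the charging and discharging modes of storages. We determine how much of the value of the storages survives this step. For storages with symmetric ratings and no minimal power that influence a limited line, the worst-case share is exactly $1/\varphi$. Here $\varphi$ is the circular flow number of the matrix that maps storage outputs to line flows. We bound $\varphi$ in terms of the number $d$ of limited lines and the redundancy of the storages, sharply up to logarithmic factors. Linear programming approximates $\varphi$ within a factor $2d$, whereas a factor $d^{1-\varepsilon}$ is NP-hard.

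## 1. Introduction

Adjustable robust optimization (ARO) allows some decisions to wait until the uncertain data are known. If these decisions are discrete, the problem is $\Sigma_3^p$-hard [GLW22], and exact methods rely on nested decompositions, see e.g. [Cob+18] for energy storage. It is therefore attractive to fix the discrete decisions in advance and to adjust only the continuous ones.

Kronqvist, Li and Rolfes [KLR23] combine this step with McCormick envelopes and obtain a single-level mixed-integer program (MIP) that bounds the ARO from above. They apply it to a power grid whose binary variables state whether a storage charges or discharges. Fixing these modes is the exchange of a minimum and a maximum marked $(*)$ in the proof of their Theorem 2, where Ky Fan's theorem is invoked to conclude that nothing is lost. Their upper bound is valid, but the exchange can be strict: the set of modes is not convex, and the recourse cost is convex rather than concave in the uncertainty. Section 4.1 gives a counterexample with two buses.

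This raises the question studied here: *given a grid, which share of the savings generated by its storages is guaranteed to remain if the modes are fixed a day ahead?*

The answer is the reciprocal of a circular flow number $\varphi$ (Theorems 1 and 4). Under a mild assumption on the state of charge, it depends neither on the horizon nor on the energy capacities. We then ask how large $\varphi$ can be if there are $d$ limited lines and each storage can be compensated $\gamma$ times over by the others. The worst case has order $d/\gamma$ for $\gamma\le1$, and order $d/\gamma^2$, up to logarithms, for $1\le\gamma\le\sqrt d$. Redundancy of order $\sqrt d$ is necessary and sufficient to guarantee a constant share in all meshed grids (Theorems 2 and 3). In radial grids, $\gamma\ge 1$ suffices.

Earlier bounds on the benefit of adjustments, such as [BG10] for static solutions and [Kur24] for finitely many policies, fix complete second-stage solutions. We are not aware of a previous bound for fixing only the modes. Running two batteries in opposite modes is a known engineering device [Yao+12], and Theorem 1 can be seen as a version for networks.

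For graphs, the equivalence of nowhere-zero flows and balanced orientations is due to Jaeger [Jae76] and to Goddyn, Tarsi and Zhang [GTZ98], see also [CLR25]. Lemma 1 is its matrix version. The flow number of an oriented matroid is at most linear in the rank [CGH08], but it only counts signs, whereas $\varphi$ depends on magnitudes. For graphs, high connectivity forces a flow number near $2$ regardless of size [Tho12]. Our upper bounds build on the plank theorems of Bang [Ban51] and Ball [Bal91] and on a recent theorem of Reis [Rei26].

Section 2 contains the general results. Section 3 applies them to power grids and proves that the share $1/\varphi$ is attained on every grid. Section 4 gives examples and treats the computation of $\varphi$.

## 2. A flow number approach to robust optimization with fixed modes

Let $x\in\mathcal X$ be the first-level decision and $h\in\Omega$ the uncertainty, where $\mathcal X$ and $\Omega$ are polytopes. On the third level, $n$ devices operate in periods $t=1,\dots,T$. The normalized outputs $(s_i^t)_t$ of device $i$ lie in a polytope $S_i\subseteq[-1,1]^T$. We write $S=\prod_iS_i$ and $s^t=(s^t_i)_i$.

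The discrete variables select modes $\sigma\in\{-1,0,1\}^{n\times T}$, which restrict the outputs to
$$S(\sigma)=\{s\in S:\ s_i^t\in\sigma_i^t\cdot[m,1]\text{ for all }i,t\}.$$
Here $m\in[0,1)$ is the minimal output of an active device. We suppose that, after minimizing over all other third-level variables, the total cost has the form
$$Q(x,h,s)=g(x,h,\Phi s^1,\dots,\Phi s^T)-\ell(s),\tag{1}$$
where $\Phi$ is a matrix, $\ell$ is linear, and $g$ is convex with values in $\mathbb R\cup\{\infty\}$.

For $\mathcal S\subseteq S$, let $v(\mathcal S)=\inf_{x\in\mathcal X}\sup_{h\in\Omega}\inf_{s\in\mathcal S}Q(x,h,s)$. We compare
$$v^*=v\Big(\bigcup_\sigma S(\sigma)\Big),\qquad v_{\rm fix}=\min_\sigma v(S(\sigma)),\qquad v_0=v(\{0\}).$$
These are the values with adjustable modes, with fixed modes and without devices. We suppose that $v_0$ and $v(S)$ are finite and make the following assumption throughout.

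**Assumption 1.** Every $S_i$ contains the two alternating trajectories $\pm((-1)^t)_{t}$.

In particular $0\in S$, and $v(S)\le v^*\le v_{\rm fix}\le v_0$. For the rest of this section, let $\Phi\neq0$, $K=\ker\Phi$ and $d=\operatorname{rank}\Phi$. The *circular flow number* of $\Phi$ is
$$\varphi=\min\{r:\ \text{some }w\in K\text{ satisfies }1\le|w_i|\le r-1\text{ for all }i\}\in[2,\infty].\tag{2}$$
For the incidence matrix of a directed graph, this is the usual circular flow number.

**Theorem 1.** *Let $w$ attain (2) and suppose that $\rho=(1+m)/\varphi-m$ is positive. Then one of the two schedules $\sigma_i^t=\pm(-1)^t\operatorname{sign}(w_i)$ satisfies $v(S(\sigma))\le\rho\,v(S)+(1-\rho)v_0$. In particular,*
$$v_0-v_{\rm fix}\ge\rho\,(v_0-v^*).$$

*Proof.* Let $\tilde w_i^t=\pm(-1)^tw_i/(\varphi-1)$, with the common sign chosen so that $\ell(\tilde w)\ge0$, and let $\sigma=\operatorname{sign}\tilde w$. Assumption 1 gives $\tilde w\in S$. Since $\Phi\tilde w^t=0$, we have $Q(x,h,\tilde w)\le Q(x,h,0)$ for all $x,h$.

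For $s\in S$, the point $s'=\rho s+(1-\rho)\tilde w$ lies in $S$ and satisfies
$$\sigma_i^t(s')_i^t\ge\frac{1-\rho}{\varphi-1}-\rho=m.$$
Hence $s'\in S(\sigma)$. For all $x,x^0\in\mathcal X$ and $h\in\Omega$, convexity yields
$$Q(\rho x+(1-\rho)x^0,h,s')\le\rho\,Q(x,h,s)+(1-\rho)\,Q(x^0,h,0).\tag{3}$$
We take the infimum over $s$, the supremum over $h$ and the infimum over $x,x^0$. ∎

Inequality (3) holds in every scenario. Thus the guarantee carries over to stochastic and distributionally robust objectives. To show later that it is sharp, we need a dual description of $\varphi$. Let $\Lambda=\{\lambda\in K^\perp:\|\lambda\|_1=1\}$.

**Lemma 1.** *With $1/\infty=0$, we have*
$$\min_{\sigma\in\{\pm1\}^n}\operatorname{dist}_\infty(\sigma,K)=1-\frac2\varphi\qquad\text{and}\qquad\max_{\sigma\in\{\pm1\}^n}\ \min_{\lambda\in\Lambda}\sum_i(\sigma_i\lambda_i)^+=\frac1\varphi.$$

*Proof.* If $w$ attains (2), then $2w/\varphi$ is within distance $1-2/\varphi$ of $\operatorname{sign}w$. Conversely, a vector of $K$ within distance $\eta<1$ of a sign vector has absolute entries in $[1-\eta,1+\eta]$, so $\varphi\le2/(1-\eta)$. As the distance never exceeds $1$, the first identity follows.

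By LP duality, $\operatorname{dist}_\infty(\sigma,K)=-\min_{\lambda\in\Lambda}\sigma^\top\lambda$. Together with $\sum_i(\sigma_i\lambda_i)^+=(1+\sigma^\top\lambda)/2$, this gives the second identity. ∎

Definition (2) requires all devices to move at once, and we now compare it with a test for one device at a time. The *redundancy* $\gamma$ is the largest number such that, for every $i$, some $u^i\in K$ satisfies
$$u_i^i=\gamma\qquad\text{and}\qquad|u_j^i|\le1\quad\text{for all }j\ne i.$$
It can be computed by $n$ linear programs. For a connected graph, $\gamma+1$ is the edge connectivity. The vectors $\pm w/(\varphi-1)$ show that
$$\varphi\ge1+1/\gamma.\tag{4}$$

**Theorem 2.** *Let $\gamma>0$. Then*

*(a)* $\varphi\le2+2d/\min\{\gamma,1\}$,

*(b)* $\varphi\le1+(4\ln(5d)+2)(1+4d/\gamma^2)$,

*(c)* $\varphi\le2/(1-C\sqrt d/\gamma)$ *if $\gamma>C\sqrt d$, where $C$ is an absolute constant.*

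*Proof.* Deleting zero columns changes none of $\varphi,\gamma,d$, so we suppose that there are none. Let $r^i=u^i/\gamma-e_i$. Then $e_i+r^i\in K$, $r^i_i=0$ and $\|r^i\|_\infty\le1/\gamma$.

Let $p$ be a vertex of $K\cap[-1,1]^n$, let $F=\{i:|p_i|<1\}$, and let $J$ be the complement of $F$. Since $\dim K=n-d$, we have $|F|\le d$. If $F=\emptyset$, then $\varphi=2$, so let $F\neq\emptyset$.

(a) Ball's theorem [Bal91, Theorem 2] states the following. Given functionals $\phi_1,\dots,\phi_k$ of norm one on a finite-dimensional normed space and reals $m_1,\dots,m_k$, some $z$ in the unit ball satisfies $|\phi_i(z)-m_i|\ge1/k$ for all $i$.

Each coordinate functional on $(K,\|\cdot\|_\infty)$ has norm at least $\min\{\gamma,1\}$. Let $\delta=\min\{\gamma,1\}/d$. We obtain $z\in K$ with $\|z\|_\infty\le1$ such that $w=(1+\delta)p+z$ satisfies $|w_i|\ge\delta$ on $F$. The same bound holds on $J$, where $|p_i|=1$. Since $\|w\|_\infty\le2+\delta$, we conclude that $\varphi\le2+2/\delta$.

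(b) We begin with a change of density, which removes the dependence on $n$. Let $V$ be the row space of the column submatrix $\Phi_J$, equipped with the $\ell_1$-norm. By Auerbach's lemma, $V$ has a basis of at most $d$ unit vectors $\lambda^k$ whose coefficient functionals have norm one. Put $\omega_j=\sum_k|\lambda_j^k|$ for $j\in J$ and $\omega_j=1$ for $j\in F$. Then all $\omega_j$ are positive, $\sum_j\omega_j\le2d$, and $|\lambda_j|\le\omega_j\|\lambda\|_1$ for all $\lambda\in V$ and $j\in J$.

Let $E(z)=\sum_j\omega_j\cosh z_j$. We claim that for every $z\in\mathbb R^n$ there is $z'$ with
$$\Phi z'=\Phi z,\qquad z'_F=z_F,\qquad\|z'\|_\infty\le\ln(2E(z)).\tag{5}$$
On $F$, the bound follows from $\cosh z_j\le E(z)$. On $J$, the smallest achievable maximum norm equals $\max\{\lambda^\top z_J:\lambda\in V,\|\lambda\|_1=1\}$ by LP duality. For such $\lambda$, Jensen's inequality gives $\cosh(\lambda^\top z_J)\le\sum_j|\lambda_j|\cosh z_j\le E(z)$. This proves (5).

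Next, in the spirit of Bang's lemma, we maximize a potential with a kink at zero. Let $\psi(a)=|a|-a^2/2$ for $|a|\le1$ and $\psi(a)=1/2$ otherwise. The function $|a|-\psi(a)$ has a $1$-Lipschitz derivative, so
$$\tfrac12\big(\psi(a+b)+\psi(a-b)\big)-\psi(a)\ge(|b|-|a|)^+-b^2/2.\tag{6}$$
Let $L=\ln(5d)$ and $M=L+1>2$. We maximize
$$\Psi(y,z)=\sum_{i\in F}\psi(y_i+z_i)-E(z)\quad\text{subject to}\quad y+z\in K,\quad\|y_F\|_\infty\le M,\quad y_J=Mp_J.$$
A maximizer $(y,z)$ exists because $E$ is coercive. Comparison with $(Mp,0)$ gives $E(z)\le2d+d/2$.

Let $w=y+z$ and $\tau=1/(1+4d/\gamma^2)$, and note that $\tau\le1$ and $\tau/\gamma\le1$. Consider $i\in F$ with $|w_i|<1$. Then $y_i=w_i$, since otherwise replacing $(y_i,z_i)$ by $(w_i,0)$ would increase $\Psi$. Hence both points $(y\pm\tau e_i,\,z\pm\tau r^i)$ are feasible, and the average of their objective values is at most $\Psi(y,z)$.

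The average of $E(z\pm\tau r^i)$ is at most $E(z)\cosh(\tau/\gamma)$. Using (6) and $\cosh b-1\le\frac35b^2$ for $|b|\le1$, we obtain
$$0\ge\tau-|w_i|-\frac{\tau^2}2-\frac{d\tau^2}{2\gamma^2}-\frac{3d\tau^2}{2\gamma^2}=\frac\tau2-|w_i|.$$
Thus $|w_i|\ge\tau/2$ for all $i\in F$.

Finally, take $z'$ from (5), so that $\|z'\|_\infty\le L$. The vector $y+z'\in K$ agrees with $w$ on $F$. Its absolute entries are at least $M-L=1$ on $J$ and at most $2L+1$ everywhere. Hence $\varphi\le1+2(2L+1)/\tau$.

(c) Reis [Rei26] proved that finitely many vectors in a $d$-dimensional zonotope $Z$, i.e. a linear image of a centered cube, have a signed sum in $C\sqrt d\,Z$. Let $Z=\Phi[-1,1]^n$. Then $\gamma\Phi e_i=-\gamma\Phi r^i\in Z$ for all $i$. Hence some sign vector $\sigma$ satisfies $\Phi\sigma\in(C\sqrt d/\gamma)Z$. This means $\operatorname{dist}_\infty(\sigma,K)\le C\sqrt d/\gamma$, and Lemma 1 applies. ∎

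The next theorem shows that (a) is sharp up to a constant for $\gamma\le1$, that (b) is sharp up to logarithms for $\gamma\ge1$, and that the threshold $\sqrt d$ in (c) has the right order.

**Theorem 3.** *There are absolute constants $c,\xi_0>0$ such that, for all $d\ge1$ and $\gamma>0$, some matrix of rank $d$ and redundancy at least $\gamma$ satisfies*

*(a)* $\varphi\ge\sqrt2\,d/(\pi\gamma)$, *if $\gamma\le1$,*

*(b)* $\varphi\ge c\,\xi/\ln^2\xi$, *if $\gamma>1$ and $\xi:=d/\gamma^2\ge\xi_0$.*

*Proof.* It suffices to specify a subspace $K$ of codimension $d$.

(a) Let $b_j=(\cos(j\pi/d),\sin(j\pi/d))^\top$ and
$$K=\{(y_1,\,y_2,\,\gamma b_1^\top y,\dots,\gamma b_d^\top y):y\in\mathbb R^2\}.$$
The choices $y=e_1,e_2,b_1,\dots,b_d$ show that the redundancy is at least $\gamma$. For every unit vector $y$, one of the first two entries has absolute value at least $1/\sqrt2$, and one of the others has absolute value at most $\gamma\pi/(2d)$.

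(b) Let $G\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. We use two known facts.

- There is an absolute constant $C_0\ge1$ such that, with probability at least $1-2e^{-k/C_0}$, every $\lambda\in\ker G^\top$ satisfies $\|\lambda\|_2\le C_0\sqrt{\ln(en/k)/k}\,\|\lambda\|_1$. This is the Garnaev–Gluskin theorem [GG84], see [FR13, Chapters 9 and 10] for the Gaussian form.
- With probability at least $1-2e^{-u^2/2}$, all singular values of $G$ lie within $\sqrt k+u$ of $\sqrt n$ [FR13, Chapter 9].

Take $k=\lceil4C_0^2\gamma^2\ln\xi\rceil$, $n=d+k$ and $K=G\mathbb R^k$. For large $\xi_0$ we have $e/\xi\le k/n\le5C_0^2\ln\xi/\xi$. Hence, with probability at least $1/2$, all singular values lie in $[\sqrt n/2,2\sqrt n]$ and
$$\|\lambda\|_\infty\le\frac{\|\lambda\|_1}{2\gamma}\le\frac{\|\lambda\|_1}{\gamma+1}\qquad\text{for all }\lambda\in K^\perp.$$
The latter gives $\gamma|\lambda_i|\le\sum_{j\ne i}|\lambda_j|$ for all $i$. By LP duality, the redundancy is then at least $\gamma$.

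Let $\delta=60(k/n)\ln\xi$, which lies in $[1/\xi,1]$ for large $\xi_0$. For a fixed unit vector $y$, the events $|(Gy)_i|\le\delta$ are independent and have probability at least $2\delta/5$. By Chernoff's bound, at least $\delta n/5$ of them occur, except with probability $e^{-\delta n/20}=\xi^{-3k}$. The unit sphere has a $(\delta^{3/2}/5)$-net of size at most $(15\delta^{-3/2})^k\le\xi^{2k}$. We can therefore fix a matrix $G$ with the properties above for which this count holds at every net point.

Let $y$ be any unit vector and $y'$ a nearest net point. Since $\|G(y-y')\|_2^2\le4\delta^3n/25$, at most $4\delta n/25<\delta n/5$ entries of $G(y-y')$ exceed $\delta$ in absolute value. Thus some entry of $Gy$ has absolute value at most $2\delta$. On the other hand, $\|Gy\|_\infty\ge\|Gy\|_2/\sqrt n\ge1/2$. It follows that $\varphi\ge1/(4\delta)\ge\xi/(1200C_0^2\ln^2\xi)$. ∎

## 3. Application to storages in power system networks

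We recall the model of [KLR23, Section 3], separating the grid from its operating data.

A *grid* is a connected graph with buses $\mathcal B$, positive line reactances and a trading bus $0$. Some or all of its lines are *limited*, i.e. they have a finite positive thermal limit. Storage $i$ is located at bus $k(i)$ and has rating $P_i>0$. Its output is $P_is_i^t$, and its mode is $\sigma_i^t=\mu^t_{dch_i}-\mu^t_{ch_i}$ in the notation of [KLR23]. As in that model, the storages are lossless. We additionally take each rating to be constant in time and equal for charging and discharging.

The bounds on the state of charge define $S_i$. Assumption 1 holds if they leave room for one period of full power above and below the initial state. For even $T$, one may also require a return to the initial state.

The *operating data* consist of the demands and the following items.

- **Market.** Any amount of power can be traded at bus $0$, at the day-ahead price $p_{fl}^t$ or the intra-day price $p_{sl}^t$.
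- **Conventional generators.** They are scheduled on the first level at convex cost. On the third level, they are regulated within given ranges at marginal costs $r^-$ and $r^+$.
- **Renewable generators.** Generator $j$ has a capacity $P_j^+$ and a forecast $\hat h_j^t$, and its output is at most $h_j^t$. Its cost vanishes at the forecast, with slope $f_j^-$ below and slope $f_j^+\ge f_j^-$ above.
- **Uncertainty.** For a parameter $R\in[0,1]$,
$$\Omega=\Big\{h:\ 0\le h_j^t\le P_j^+,\ \ \sum_jh_j^t\ge R\sum_j\hat h_j^t\ \text{ for all }t\Big\}.$$

Let column $k$ of the matrix $H$ contain the DC flows on the limited lines when one unit is sent from bus $k$ to bus $0$. As the market absorbs any imbalance, a vector $q$ of net injections before trading is feasible exactly if $Hq$ respects the limits. Hence the cost has the form (1), with
$$\Phi=\big(P_1H_{k(1)},\dots,P_nH_{k(n)}\big),\qquad\ell(s)=\sum_{i,t}p_{sl}^tP_is_i^t.$$
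The matrix $\Phi$ depends only on the grid, and its rank is at most the number of limited lines.

**Theorem 4.** *Consider any grid that satisfies Assumption 1, and let $m=0$. If $\Phi=0$, then $v_{\rm fix}=v^*$ for all operating data. Otherwise,*
$$\min\ \frac{v_0-v_{\rm fix}}{v_0-v^*}=\frac1\varphi,$$
*where the minimum ranges over all operating data with $-\infty<v^*<v_0<\infty$ and is attained.*

*Proof.* If $\Phi=0$, a maximizer of $\ell$ over $S$ is optimal for all $x$ and $h$, and we fix its modes. Let $\Phi\ne0$. Theorem 1 shows that the ratio is at least $1/\varphi$. We construct data in which the adversary effectively selects one of several vectors of nodal prices.

*Prices.* Let $b=|\mathcal B|\ge2$. By Lemma 1, there are $\lambda^1,\dots,\lambda^N\in\Lambda$ such that every sign vector $\sigma$ satisfies
$$\sum_i(\sigma_i\lambda_i^j)^+\le1/\varphi\quad\text{for some }j.\tag{7}$$
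Repeating vectors, we may take $N\ge2b+3$. Write $\lambda^j=\Phi^\top\nu^j$ and put $\pi^j=H^\top\nu^j$. The function $(\pi^j)^\top q=(\nu^j)^\top Hq$ is bounded on the feasible injections, so it has a minimizer $q^j$. Choose $D$ and $L$ such that $|q_k^j|+\sum_iP_i\le D/2$ and $|\pi_k^j|\le L$ for all $j,k$.

*Market and conventional generators.* All market prices are zero. Every bus has demand $D$ in every period and a conventional generator that can be regulated freely in $[0,2D]$. Its marginal cost is the same for scheduling and regulation, namely $L$ in period $1$ and zero afterwards. Thus $Q$ does not depend on $x$.

*Renewable generators.* For each $j$, we install a *group* of renewable generators $(j,k)$, one at each bus $k$, with minimal output zero. Their capacities satisfy
$$P^+_{jk}\in(3D/2,\,5D/2),\qquad\sum_kP_{jk}^+=\Gamma:=2bD.$$
We choose the capacities generically subject to these equations, so that the groups are the only sets of generators with total capacity $\Gamma$. This is possible because the total capacity of a set that is not a union of groups is a nonconstant affine function of the choice.

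Let $R=1$. The forecasts are $\hat h_{jk}=P_{jk}^+/N\le D/2$ in period $1$ and zero afterwards. The budget constraint in period $1$ is therefore $\sum_{j,k} h^1_{jk}\ge\Gamma$. With a large number $M$, set
$$a_j=\sum_k\pi_k^j(D+q_k^j-\hat h_{jk}),\qquad f_{jk}^+=\pi_k^j,\qquad f_{jk}^-=-N(M+a_j/\Gamma).$$
Then $f^-\le f^+$, and the cost of group $j$ at zero output is $M\Gamma+a_j$.

*Relevant scenarios.* Every bus can balance itself by conventional generation, so $Q$ is finite. It is also convex in $(h,s)$ and nonincreasing in $h$. Hence, for each of the convex sets $\{0\}$, $S$ and $S(\sigma)$, there is a worst case in which $h^t=0$ for $t\ge2$ and $h^1$ is a vertex of
$$\Big\{h^1:\ 0\le h^1\le P^+,\ \sum_{j,k} h^1_{jk}=\Gamma\Big\}.$$
In these scenarios, the periods $t\ge2$ cost nothing. At such a vertex, either one group is fully available and all others are off, or exactly one coordinate lies strictly between its bounds.

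Suppose first that group $j$ is available, and let $z_k$ be the total storage output at bus $k$ in period $1$. For a net injection $q_k$, generator $(j,k)$ and the conventional generator at $k$ together produce $D+q_k-z_k$. Since $f^-_{jk}\le\pi_k^j\le L$, this costs at least $\pi_k^j(D+q_k-z_k-\hat h_{jk})$.

The sum of these bounds is minimized by $q=q^j$. For this choice the bounds are attained by the renewable generators alone, because
$$D+q_k^j-z_k\in[D/2,3D/2]\subseteq[\hat h_{jk},P_{jk}^+].$$
Adding the cost of the other groups and using $(\pi^j)^\top z=(\lambda^j)^\top s^1$, we obtain
$$Q=c_0-(\lambda^j)^\top s^1,\qquad\text{where }c_0=M(N-1)\Gamma+\sum_{j'=1}^Na_{j'}.\tag{8}$$

Now consider a vertex of the second kind. Take $s=0$ and renewable outputs $\min\{h^1_{jk},\hat h_{jk}\}$. These sum to at most $(\Gamma+5D/2)/N\le D$, so every bus can be balanced by its conventional generator. The cost is
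$$M\sum_{j,k}(P_{jk}^+-Nh^1_{jk})^++O(1),$$
where the last term does not depend on $M$. Because of the intermediate coordinate, the sum is strictly smaller than $\sum_{j,k}(P^+_{jk}-h^1_{jk})=(N-1)\Gamma$. For large $M$, each of these finitely many vertices thus costs at most $c_0-1$.

*The three values.* By Assumption 1, every $s^1\in[-1,1]^n$ extends to a point of $S$. Since $m=0$, we also have $v^*=v(S)$. Therefore (8) gives $v_0=c_0$ and $v^*=c_0-1$. For $m=0$, replacing an idle mode by an active one only enlarges $S(\sigma)$. Hence (7) and (8) give $v_{\rm fix}\ge c_0-1/\varphi$. ∎

**Remark 1.** Since $\varphi\ge2$, the exchange $(*)$ is either exact for all operating data on a given grid, or it can lose at least half of the savings. With valid bounds on the dual variables, the MIP of [KLR23] has value at least $v_{\rm fix}$. Hence no improvement of the McCormick envelopes can remove this loss. The guarantee of Theorem 1 concerns $v_{\rm fix}$ and does not include the additional error of the envelopes.

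In two important cases, $\varphi$ is given by a partition problem. We call the components that remain after deleting the limited lines *zones*, and we write $P(A)=\sum_{i\in A}P_i$.

**Corollary 1.** *Let $\Phi\ne0$. Suppose that every limited line is a bridge, as in a radial grid, or that all lines are limited. Then*
$$\frac1\varphi=\min_Z\ \max_{A\subseteq Z}\frac{\min\{P(A),P(Z\setminus A)\}}{P(Z)},$$
*where $Z$ ranges over the nonempty storage sets of the zones that do not contain bus $0$. In particular, $\varphi\le2+2/\gamma$.*

*Proof.* In both cases, $\Phi w=0$ holds exactly if $\sum_{i\in Z}P_iw_i=0$ for every such $Z$. Fix sign classes $A$ and $Z\setminus A$ with $P(A)\ge P(Z\setminus A)$. The equation has a solution with these signs and $1\le|w_i|\le r-1$ exactly if $P(A)\le(r-1)P(Z\setminus A)$. This proves the formula.

Every rating in $Z$ is at most $P(Z)/(\gamma+1)$. A greedy partition makes the two classes differ by at most this amount, which gives the bound. ∎

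Meshed grids have no such structure, as the following network of Wheatstone bridges shows.

**Lemma 2.** *For every $A\in\mathbb R^{d\times n}$, there is a grid with $n$ storages of rating one and $d$ limited lines such that $\ker\Phi=\ker A$. For rational $A$, it can be constructed in polynomial time.*

*Proof.* Put $A_{e0}=0$ and $a_{ei}=A_{ei}-\frac1{n+1}\sum_jA_{ej}$ for $i=0,\dots,n$. After scaling $A$, we have $|a_{ei}|<1$. Take buses $0,\dots,n$, with storage $i$ at bus $i$. For every row $e$, add two buses $e^+$ and $e^-$ joined by a limited line. Connect $e^\pm$ to each bus $i\in\{0,\dots,n\}$ by an unlimited line of reactance $1/(1\pm a_{ei})$.

Given $w$, consider the injections $q_i=w_i$ for $i\ge1$ and $q_0=-\sum_iw_i$. They satisfy $\sum_ia_{ei}q_i=(Aw)_e$. If $Aw=0$, the phase angles $\theta_i=q_i/(2d)$ and $\theta_{e^\pm}=0$ solve the DC equations, so $\Phi w=0$.

Conversely, let $\Phi w=0$. Then $e^+$ and $e^-$ have a common angle $\vartheta_e$, and their balance equations read $\sum_i(1\pm a_{ei})(\theta_i-\vartheta_e)=0$. Their sum shows that $\vartheta_e$ is the mean $\bar\theta$ of $\theta_0,\dots,\theta_n$. Their difference shows that $\sum_ia_{ei}(\theta_i-\bar\theta)=0$. The balance at bus $i$ gives $q_i=2d(\theta_i-\bar\theta)$, so $Aw=0$. ∎

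Both $\varphi$ and $\gamma$ depend only on the kernel. Hence the circular flow number of every graph occurs in Theorem 4, and so do the examples of Theorem 3. Together with Theorem 2(c), this gives the following.

**Corollary 2.** *Let $m=0$, and consider all grids with $d$ limited lines, $\Phi\ne0$ and redundancy at least $\gamma$. The share guaranteed on all of them tends to $1/2$ as $\gamma/\sqrt d\to\infty$, and to $0$ as $\gamma/\sqrt d\to0$.*

## 4. Examples and computational aspects

### 4.1. 2-bus example

Buses $0$ and $1$ are joined by a line with limit $1$. There are two periods, all market prices equal $1$, and $m=0$. The remaining data are as follows.

- The only demand is $2$, at bus $1$ in period $1$.
- Bus $1$ has a freely regulated generator with range $[0,2]$ and marginal cost $2$.
- Bus $1$ has storages of total rating $1$ that must return to their initial state, so $S_i=\{(u,-u):|u|\le1\}$.
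- Each bus has a renewable generator with capacity $4$ and $f^\pm=0$. Its forecast is $2$ in period $1$ and $0$ in period $2$, and $R=1$.

In a worst case, no renewable power is available in period $2$, and four units are available at a single bus in period $1$. Let $z$ be the storage output in period $1$. Restoring the state of charge costs $z$.

If the renewable power is at bus $0$, three units are sold, one is sent to bus $1$, and the generator produces $1-z$. The total cost is $-1-z$. If the renewable power is at bus $1$, one unit is exported, and the total cost is $-1+z$.

Thus $v_0=-1$ and $v^*=-2$. If the storages in $A$ are set to discharge in period $1$ and the others to charge, the worst-case cost is $-1-\min\{P(A),1-P(A)\}$. For a single storage, $v_{\rm fix}=-1>v^*$, so $(*)$ is strict and all savings are lost. Two equal storages retain one half, and three equal storages retain one third.

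### 4.2. 3-bus example

Consider a triangle with equal reactances and unit storages at buses $1$ and $2$. If only line $\{1,2\}$ is limited, then $\Phi=(\frac13,-\frac13)$ and $\varphi=2$, attained with equal modes. If only line $\{0,1\}$ is limited, then $\Phi=(\frac23,\frac13)$ and $\varphi=3$, attained with opposite modes. If both lines are limited, then $\varphi=\infty$.

### 4.3. Computing the flow number on larger instances

By Lemma 1, we have $\varphi=2/(1-\eta^*)$, where
$$\eta^*=\min\{\eta:\ \Phi w=0,\ \ |w_i-(2\mu_i-1)|\le\eta\text{ for all }i,\ \ \mu\in\{0,1\}^n\}.$$
This MIP has one binary variable per storage, regardless of the horizon, and yields the modes of Theorem 1. Without binary variables, the number $\max\{2,1+1/\gamma\}$ approximates $\varphi$ within a factor $2d$, by (4) and Theorem 2(a). The exponent of $d$ cannot be improved unless P = NP.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish grids with $\varphi\le8$ from grids with $\varphi>8d^{1-\varepsilon}$, where $d$ is the number of limited lines.*

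*Proof.* Given triples in $\{1,\dots,k\}$, it is NP-hard to decide whether some $y\in\{\pm1\}^k$ is nonconstant on every triple [Sch78]. Consider the linear forms $y_1,\dots,y_k$ and the sums of $y$ over the triples. Let $M$ be the number of these forms, and let $N=(14M)^{\lceil1/\varepsilon\rceil}$.

We add a variable $y_0$ and define a vector $w(y)$ with the entries
$$f(y)-\alpha y_0\qquad\text{and}\qquad y_0-\alpha f(y)$$
for every form $f$ and every multiple $\alpha$ of $1/(4N)$ in $[-3/4,3/4]$. By Lemma 2, we can construct a grid with $K=\{w(y):y\in\mathbb R^{k+1}\}$ and $d\le n\le14MN\le N^{1+\varepsilon}$.

If a solution exists, we extend it by $y_0=1$. All forms then equal $\pm1$, so all absolute entries of $w(y)$ lie in $[1/4,7/4]$. Hence $\varphi\le8$.

Suppose that no solution exists, and let $w(y)$ have no zero entry. The choice $\alpha=0$ shows that $y_0$ and all $f(y)$ are entries. If every form satisfied $3/4<|f(y)/y_0|<4/3$, the signs of $y$ would be a solution, since three terms of equal sign would sum to more than $\frac94|y_0|$ in absolute value.

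Thus, for some $f$, one of $f(y)/y_0$ and $y_0/f(y)$ lies in $[-3/4,3/4]$, and so within $1/(8N)$ of some $\alpha$. The corresponding entry has absolute value at most $\|w(y)\|_\infty/(8N)$. Therefore $\varphi>8N\ge8d^{1-\varepsilon}$. ∎

## 5. Conclusion

In the power system model of [KLR23], the worst-case effect of fixing the storage modes is described by one invariant of the grid, the circular flow number of $\Phi$. An alternating schedule secures the share $1/\varphi$ of the savings, and whenever $\Phi\ne0$ there are operating data for which no fixed schedule does better. In radial grids, the best modes solve a partition problem. In meshed grids, guaranteeing a constant share requires redundancy of order $\sqrt d$.

For positive minimal powers, we have proven the guarantee of Theorem 1 but no matching bound. Conversion losses and unequal charging and discharging ratings are not covered by our analysis.
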